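# Learning Structured Preconditioners Online with Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods choose a preconditioner from a structured family as the gradients arrive. For AdaGrad and one-sided Shampoo, the resulting regret bound is within a constant factor of the bound for the best member of the family in hindsight. The general theory behind these results needs the family to come from a matrix algebra, which excludes graph Laplacians, Kronecker sums and banded matrices. We treat every family that is a linear image of the $D\times D$ positive semidefinite cone. One explicit algorithm is $O(\log D)$-competitive for all such families, and $O(\sqrt{\log D})$-competitive for families with $D$ generators. On a symmetric polytope with $2D$ facets, it is $O(\log D)$-competitive against all positive definite matrices. We prove matching lower bounds for all three rates. In particular, this determines the order of the optimal worst-case ratio in the bound optimization problem of McMahan and Streeter on symmetric polytopes.

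## 1 Introduction

Preconditioning is a basic tool in online learning and stochastic optimization. The best preconditioner depends on gradients that have not yet been seen, so it must be learned along the way. Since a full matrix is usually too expensive, one restricts the search to a structured family.

McMahan and Streeter (2010) made this a problem of competitive analysis. A scheme selects preconditioners online, and its regret bound is compared with the bound of the best fixed preconditioner. They obtained constant ratios on boxes, ellipsoids and certain other norm balls, leaving general feasible sets open. Later work obtained constant ratios for every family that is the positive part of a matrix algebra (Gupta et al., 2017; Xie et al., 2025a).

Many natural families are closed under addition but not under multiplication. Parameters attached to the nodes of a network call for a graph Laplacian, and tensor parameters call for one matrix per mode. Interactions of limited range call for a banded matrix. For such families, the best preconditioner for the past gradients need not increase with time, and the usual analysis breaks down. The generic fallback is to tune a scalar multiple of one fixed matrix, which guarantees only a ratio of $O(\sqrt D)$.

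We replace the best preconditioner for the past by a multiplicative update that increases by construction. Our contributions are the following.

- We give one deterministic algorithm for all positively parametrized families. It needs neither the horizon nor a bound on the gradients.
- We show that it also competes with unstructured preconditioners on symmetric polytopes and spectrahedra.
- We prove lower bounds for all schemes, including randomized ones that use unstructured or non-monotone preconditioners.

| Comparison class | Our algorithm | Every scheme, worst case |
|---|---|---|
| Nonnegative combinations of $D$ matrices | $O(\sqrt{\log D})$ | $\Omega(\sqrt{\log D})$ |
| Linear image of the $D\times D$ semidefinite cone | $O(\log D)$ | $\Omega(\log D)$ |
| All matrices, on a symmetric polytope with $2D$ facets | $O(\log D)$ | $\Omega(\log D)$ |
| All matrices, on a symmetric spectrahedron of size $D$ | $O(\log^{3/2}D)$ | $\Omega(\log D)$ |

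As in McMahan and Streeter's definition, these ratios compare regret *bounds*. Each upper bound is therefore also a regret guarantee. For the actual regret of arbitrary algorithms, we prove the weaker lower bound $\Omega(\sqrt{\log D}/\log\log D)$.

### 1.1 Related Work

In **adaptive optimization**, data-dependent preconditioners were analyzed by McMahan and Streeter (2010) and Duchi et al. (2011), and unified in the AdaReg framework of Gupta et al. (2017). Xie et al. (2025a) extended the analysis to "well-structured" families, those given by matrix subalgebras. These include a one-sided form of Shampoo (Gupta et al., 2018). Jiang et al. (2026) match the one-sided bound on the spectral-norm ball without quadratic projections. We know of no earlier subpolynomial competitive ratio that covers any row of the table.

Foster et al. (2017) bound regret by the empirical Rademacher complexity times a martingale (UMD) constant, up to terms logarithmic in the horizon. That constant is polylogarithmic for polytope and spectral norms, so their work already shows that strategies with polylogarithmic overhead exist in their supervised protocol. Their algorithm needs a Burkholder function for the norm, and they note that no efficient one is known for Schatten norms. It does not produce preconditioners.

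In **online algorithms**, multiplicative updates with a dual certificate are the standard method for covering problems (Buchbinder and Naor, 2009). Our argument for diagonal parameters follows this method. Elad et al. (2016) allow semidefinite constraints on increasing scalar variables, whereas our variable is a matrix that increases in the semidefinite order. Our Laplacian lower bound uses the diamond graphs of Imase and Waxman (1991).

In **matrix analysis**, triangular truncation is known to cost a logarithmic factor in matrix-valued martingale inequalities (Nazarov et al., 2002). Our semidefinite lower bound exploits this phenomenon. An estimate with two logarithmic factors, close to our Lemma 1, is used by Xie et al. (2025b) for well-structured families. The comparison with unstructured matrices uses the random-sign rounding of Nemirovski et al. (1999) and Juditsky and Nemirovski (2018).

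## 2 Background

We write $\mathcal S^N$ for the real symmetric $N\times N$ matrices, $\preceq$ for the semidefinite order, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. The norm $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The $e_i$ are standard basis vectors. Random signs are independent and uniform on $\{\pm1\}$.

### 2.1 Preliminaries

Let $\mathbb A\subseteq\mathcal S^D$ be the space of block-diagonal matrices for a fixed partition into blocks of size at most $b$. The case $b=1$ gives diagonal matrices, and a single block gives all of $\mathcal S^D$.

**Definition 2.1.** A *preconditioner family* is a linear map $\mathcal H:\mathbb A\to\mathcal S^N$ such that $\mathcal H(A)\succeq0$ whenever $A\succeq0$.

**Definition 2.2.** Its *adjoint* $\mathcal H^*:\mathcal S^N\to\mathbb A$ is determined by $\langle A,\mathcal H^*(xx^\top)\rangle=x^\top\mathcal H(A)x$. In particular, $\mathcal H^*(xx^\top)\succeq0$.

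The family defines a symmetric convex set and a measure of size for symmetric matrices:
$$
K=\{x:\mathcal H^*(xx^\top)\preceq I\},\qquad r(Q)=\sup_{x\in K}x^\top Qx .
$$
For $A\succeq 0$ we have $r(\mathcal H(A))\le\operatorname{Tr}A$.

### 2.2 Preconditioned Gradient Descent

Let $\mathcal X$ be a closed convex set with $\mathcal X-\mathcal X\subseteq RK$. In round $t$ the learner plays $x_t\in\mathcal X$ and observes a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. It then selects $H_t\succ0$ and sets
$$
x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle g_t,x\rangle+\frac1{2R}\|x-x_t\|_{H_t}^2\Big\},\qquad \|y\|_H^2=y^\top Hy .
$$
For every $x\in\mathcal X$, the standard one-step inequality is
$$
\langle g_t,x_t-x\rangle\le\frac{\|x_t-x\|_{H_t}^2-\|x_{t+1}-x\|_{H_t}^2}{2R}+\frac R2\,g_t^\top H_t^{-1}g_t .
$$
Summing, with $H_0=0$, gives
$$
\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le\frac R2\,\mathcal B,\qquad
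\mathcal B=\sum_{t=1}^T r(H_t-H_{t-1})+\sum_{t=1}^Tg_t^\top H_t^{-1}g_t. \tag{1}
$$
For $\mathcal X=K$ and increasing $H_t$, the quantity $\mathcal B$ is the bound of McMahan and Streeter (2010), up to rescaling.

## 3 Structured Preconditioner Learning

### 3.1 Bound Optimization

A *scheme* chooses $H_t$ from $g_1,\dots,g_t$. We compare its value of $\mathcal B$ with two benchmarks:
$$
\mathrm{Opt}=\inf_{A\in\mathbb A,\,A\succ0}\Big\{\operatorname{Tr}A+\sum_tg_t^\top\mathcal H(A)^{-1}g_t\Big\},\qquad
\mathrm{Opt}_{\rm full}=\inf_{Q\succ0}\Big\{r(Q)+\sum_tg_t^\top Q^{-1}g_t\Big\}.
$$
We always have $\mathrm{Opt}_{\rm full}\le\mathrm{Opt}$.

**Structured Benchmark:** When $\mathcal H$ preserves the trace, $\mathrm{Opt}/2$ is the adaptive gradient norm of Xie et al. (2025a), and $K$ is the unit ball of their domain norm. A bound on $\mathcal B/\mathrm{Opt}$ thus extends the AdaReg guarantee.

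**Unstructured Benchmark:** Both $\mathcal B$ and $\mathrm{Opt}_{\rm full}$ depend on the family only through $K$. Their ratio is McMahan and Streeter's competitive ratio against all positive definite matrices on $K$.

### 3.2 Monotone Multiplicative Preconditioning

Put $u=\mathcal H(A)^{-1}g$ and $C=\mathcal H^*(uu^\top)$. Then $-C$ is the gradient of $g^\top\mathcal H(A)^{-1}g$ with respect to $A$. Matrix multiplicative weights would add a multiple of $C$ to $\log A$. This need not increase $A$, because the matrix exponential is not operator monotone.

Our **Monotone Multiplicative Preconditioning (MMP)** algorithm instead adds a multiple of $A^{1/2}CA^{1/2}$ to $A$. This increment is positive semidefinite, and its trace equals the current cost:
$$
\operatorname{Tr}(A^{1/2}CA^{1/2})=u^\top\mathcal H(A)u=\langle g,u\rangle=g^\top\mathcal H(A)^{-1}g. \tag{2}
$$
The next lemma limits how many such updates can accumulate in any one direction.

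**Lemma 1 (Accumulated Updates).** Let $A_0,M_1,\dots,M_J\in\mathbb A$ with $0\preceq M_j\preceq I$, and let
$$
A_j=A_{j-1}+A_{j-1}^{1/2}M_jA_{j-1}^{1/2}.
$$
If $A_0\succeq\alpha I$ and $A_J\preceq\kappa\alpha I$ for some $\alpha>0$, then
$$
\Big\|\sum_{j=1}^JM_j\Big\|\le\min\Big\{\frac2{\pi^2}(4+\ln\kappa)^2,\ b\log_2\kappa\Big\}.
$$

To meet these hypotheses, Algorithm 1 splits a large gradient into several inner steps. It also adds a multiple of the identity whenever the trace has doubled, which keeps $\kappa\le8D$. We use the convention $1/0=\infty$.

> **Algorithm 1: MMP**
>
> **Input:** family $\mathcal H$ and gradients $g_1,g_2,\dots$
>
> Set $a=(g_1^\top\mathcal H(I)^{-1}g_1)^{1/2}$, $A=(a/D)I$ and $\sigma=a$.
>
> In round $t$, set $w=1$ and repeat until $w=0$:
>
> 1. Compute $u=\mathcal H(A)^{-1}g_t$, $C=\mathcal H^*(uu^\top)$ and $\theta=\min\{w,1/\|C\|\}$.
> 2. Update $A\leftarrow A+\theta A^{1/2}CA^{1/2}$ and $w\leftarrow w-\theta$.
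> 3. If $\operatorname{Tr}A\ge2\sigma$, update $A\leftarrow A+(\operatorname{Tr}A/D)I$ and then $\sigma\leftarrow\operatorname{Tr}A$.
>
> **Output of round $t$:** $H_t=\mathcal H(A)$.

An inner step needs one linear solve, one evaluation of $\mathcal H^*$, and matrix operations on the blocks of $A$ and $C$.

### 3.3 Polytopes and Spectrahedra

The algorithm also applies when we are given a feasible set rather than a family. Let $S:\mathbb R^N\to\mathbb A$ be linear and injective, and let
$$
K=\{x:-I\preceq S(x)\preceq I\}. \tag{3}
$$
This is the set associated with the family defined by $x^\top\mathcal H(A)x=\operatorname{Tr}(A\,S(x)^2)$. Every full-dimensional, origin-symmetric polytope with at most $2D$ facets has this form with $b=1$.

## 4 Theoretical Results

We use two normalizations.

- **(A1)** $\mathcal H(I)\succ0$. Equivalently, $K$ is bounded.
- **(A2)** $g_1\ne0$. Initial rounds with zero gradient can be skipped.

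Define
$$
\rho=\min\Big\{3+\tfrac12\ln D,\ \sqrt{b\log_2(8D)}\Big\}.
$$

**Theorem 2 (Structured Competitive Ratio).** For every family and gradient sequence satisfying (A1) and (A2), MMP achieves
$$
\mathcal B\le8\rho\cdot\mathrm{Opt}.
$$
Hence its regret is at most $4R\rho\cdot\mathrm{Opt}$. The total number of inner steps is at most $T+O(D\log(2D)\log(2D\Gamma))$, where $\Gamma=a^{-2}\sum_tg_t^\top\mathcal H(I)^{-1}g_t$.

The ratio does not depend on $N$, on $T$, or on the conditioning of $\mathcal H$. Identity (2) bounds $\mathcal B$ by twice the final trace. Lemma 1 then shows that the algorithm's own directions $u$ certify a lower bound on $\mathrm{Opt}$.

**Theorem 3 (Unstructured Competitive Ratio).** On the set (3), MMP achieves
$$
\mathcal B\le8\rho\sqrt{2\ln(2eD)}\cdot\mathrm{Opt}_{\rm full}.
$$
On a symmetric polytope with at most $2D$ facets, the ratio is at most $10\log_2(8D)$.

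Thus one weight per pair of facets suffices to compete with every $N\times N$ preconditioner. The algorithm never has to evaluate $r(\cdot)$.

**Theorem 4 (Optimality).** In each setting below, for every possibly randomized scheme with arbitrary $H_t\succ0$, some gradient sequence satisfies the stated inequality.

**(a)** For the Laplacians of the diamond graph with $D=4^n$ edges, where $b=1$,
$$\mathbb E\,\mathcal B\ge\tfrac14\sqrt{\log_4D}\cdot\mathrm{Opt}.$$

**(b)** For upper triangular $D\times D$ matrices $X$, with $\mathbb A=\mathcal S^D$ and $\langle X,\mathcal H(A)X\rangle=\operatorname{Tr}(X^\top AX)$,
$$\mathbb E\,\mathcal B\ge\tfrac1{28}\ln D\cdot\mathrm{Opt}.$$

**(c)** For an explicit symmetric polytope with at most $2D$ facets, where $D=16^n$,
$$\mathbb E\,\mathcal B\ge\tfrac1{40}\log_2D\cdot\mathrm{Opt}_{\rm full}.$$

In all three settings $N$ is polynomial in $D$. Other values of $D$ are covered by adding unused parameters. Parts (a) and (b) show that the gap between diagonal and matrix parameters in Theorem 2 is real. The set $K$ in (b) has the form (3) with size $2D$, by symmetric dilation, which gives the lower bound in the last row of the table.

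**Theorem 5 (Regret of Arbitrary Algorithms).** For $D=2^T$, there is a family with $b=1$ for which the following holds. Every online algorithm on $\mathcal X=K$ has, on some sequence of $T$ linear losses, expected regret at least
$$
\frac{\sqrt T}{6(1+\ln T)}\cdot\mathrm{Opt}.
$$

So no algorithm extends the constant-factor AdaReg guarantee to all families. For $b=1$, the worst-case regret ratio of MMP is optimal up to a factor $O(\log\log D)$. All proofs are in the supplement.

## 5 Examples

### 5.1 Graph Laplacians

Take a connected graph with $D$ edges, and fix $x$ to be zero at one root vertex. With one weight per edge,
$$
x^\top\mathcal H(A)x=\sum_{e=\{i,j\}}A_{ee}(x_i-x_j)^2 ,
$$
and $K$ is the set of 1-Lipschitz functions that vanish at the root. MMP computes the electrical potential $u$ for the demand $g_t$, and multiplies each weight by $1+\theta(u_i-u_j)^2$. It competes with the best weighting of the graph within $O(\sqrt{\log D})$.

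### 5.2 Kronecker Sums

For tensors of shape $d_1\times\dots\times d_k$, take
$$
\mathcal H(A_1,\dots,A_k)=\sum_i I\otimes\dots\otimes A_i\otimes\dots\otimes I .
$$
Then $K$ consists of the tensors whose mode unfoldings all have operator norm at most one. The ratio is $O(\log\sum_id_i)$.

This can improve on one-sided Shampoo by a polynomial factor. For $d\times d$ matrices, present the gradients $e_1e_j^\top$ and $e_je_1^\top$ for $2\le j\le d$. Both one-sided quantities, $\operatorname{Tr}(\sum_tG_tG_t^\top)^{1/2}$ and $\operatorname{Tr}(\sum_tG_t^\top G_t)^{1/2}$, exceed $d-1$. Letting $A_1$ and $A_2$ tend to $\sqrt{d-1}\,e_1e_1^\top$ gives $\mathrm{Opt}\le4\sqrt{d-1}$.

### 5.3 Banded Matrices and Tied Weights

A positive semidefinite matrix with $H_{ij}=0$ for $|i-j|\ge b$ is a sum of positive semidefinite matrices supported on windows of $b$ consecutive coordinates (Agler et al., 1988). This is a trace-preserving family with $D\le Nb$, so the ratio is $O(\log N)$ for every bandwidth.

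Now suppose a layer's weight matrix $W(x)$ has $D$ rows and depends linearly and injectively on $x$, as with a convolution or a causal mask. The family $x^\top\mathcal H(A)x=\operatorname{Tr}(W(x)^\top AW(x))$ has $K=\{x:\|W(x)\|\le1\}$ and ratio $O(\log D)$. Theorem 4(b) shows that a causal mask already forces this loss.

## 6 Conclusions

We determined the optimal order of the competitive ratio for finitely generated preconditioner families, for linear images of the semidefinite cone, and for unstructured preconditioners on symmetric polytopes. A single multiplicative algorithm attains all three.

Two gaps remain. Against unstructured preconditioners on spectrahedra, our bounds differ by a factor $\sqrt{\log D}$. For the actual regret of arbitrary algorithms with semidefinite families, we only locate the optimal ratio between $\sqrt{\log D}/\log\log D$ and $\log D$.

---

# Supplementary Materials

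## A Proofs of the Lemmas and Theorems

### A.1 Proof of Lemma 1: Accumulated Updates

By scaling, assume $\alpha=1$.

**The block bound.** In each block, $\det A_j=\det A_{j-1}\det(I+M_j)$. Since $\log_2(1+y)\ge y$ on $[0,1]$, the trace of that block of $\sum_jM_j$ is at most $\log_2\kappa^b$. The block is positive semidefinite, so its operator norm is at most its trace.

**The general bound.** Put $\Delta_j=A_j-A_{j-1}$, so that $0\preceq\Delta_j\preceq A_{j-1}$. For $s>0$, let $P=A_{j-1}+sI$ and $Z=P^{-1/2}\Delta_jP^{-1/2}$. Then $0\preceq Z\preceq I$, and
$$
P^{-1}-(P+\Delta_j)^{-1}=P^{-1/2}Z(I+Z)^{-1}P^{-1/2}\succeq\tfrac12P^{-1}\Delta_jP^{-1}.
$$
Fix a unit vector $v$ and sum over $j$. The differences of inverses telescope, which gives
$$
\sum_j\big\|\Delta_j^{1/2}(A_{j-1}+sI)^{-1}v\big\|^2\le2\Big(\frac1{1+s}-\frac1{\kappa+s}\Big)\le2\min\Big\{1,\frac1s,\frac\kappa{s^2}\Big\}.
$$
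We also have
$$
v^\top M_jv=\|\Delta_j^{1/2}A_{j-1}^{-1/2}v\|^2,\qquad A^{-1/2}=\frac1\pi\int_0^\infty(A+sI)^{-1}\frac{ds}{\sqrt s}.
$$
Minkowski's integral inequality in $(\mathbb R^D)^J$ now yields
$$
\Big(\sum_jv^\top M_jv\Big)^{1/2}\le\frac{\sqrt2}\pi\Big(\int_0^1\frac{ds}{\sqrt s}+\int_1^\kappa\frac{ds}s+\int_\kappa^\infty\frac{\sqrt\kappa\,ds}{s^{3/2}}\Big)=\frac{\sqrt2}\pi(4+\ln\kappa).\qquad\blacksquare
$$

### A.2 Proof of Theorem 2: Structured Competitive Ratio

Let $F$ be the trace of $A$ at the end of round $T$. Index the inner steps by $j$, and let $t(j)$ be the round that contains step $j$. The weights $\theta_j$ of each round sum to one.

**Epochs.** An epoch ends when the test in line 3 succeeds. An epoch with reference value $\sigma$ starts with $\operatorname{Tr}A=\sigma$ and $A\succeq\frac\sigma{2D}I$.

Before each execution of line 2 we have $\operatorname{Tr}A<2\sigma$. That line at most doubles $A$, because $\theta C\preceq I$. Thus $A\preceq4\sigma I$ throughout the epoch, up to the identity update that closes it. Lemma 1 with $\kappa=8D$ gives
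$$
\sum_{j\in\text{epoch}}\theta_j\,\mathcal H^*(u_ju_j^\top)\preceq\rho^2I, \tag{4}
$$
where we used $\frac{\sqrt2}\pi(4+\ln 8D)\le3+\frac12\ln D$.

A step that does not finish its round has $\|\theta C\|=1$, so it at least doubles $\det A$. Each epoch therefore contains at most $D\log_2(8D)$ such steps.

**The certificate.** Consider a completed epoch, and let $\tau\ge2\sigma$ be the trace just before its closing identity update. By (2),
$$
V:=\sum_{j\in\text{epoch}}\theta_j\langle g_{t(j)},u_j\rangle=\tau-\sigma\ge\tau/2 .
$$
For every $Q\succ0$, the Cauchy–Schwarz inequality gives
$$
V\le\Big(\sum_{t=1}^Tg_t^\top Q^{-1}g_t\Big)^{1/2}\Big(\sum_{j\in\text{epoch}}\theta_j\,u_j^\top Qu_j\Big)^{1/2}. \tag{5}
$$
Take $Q=\mathcal H(A')$ with $A'\succ0$. By (4), the last sum is at most $\rho^2\operatorname{Tr}A'$. The AM–GM inequality and an infimum over $A'$ give
$$
V\le\tfrac\rho2\,\mathrm{Opt}. \tag{6}
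$$
Since $V\ge\sigma$ and $\sigma$ at least quadruples between epochs, there are finitely many epochs. So every round terminates.

**Bounding $F$.** Suppose some epoch is completed, and consider the last one. The next reference value is $2\tau$, so
$$
F<4\tau\le8V. \tag{7}
$$

If no epoch is completed, then $F<2a$. The point $x=\mathcal H(I)^{-1}g_1/a$ satisfies $\operatorname{Tr}\mathcal H^*(xx^\top)=1$, so it lies in $K$. For every $Q\succ0$ we then have
$$
r(Q)+g_1^\top Q^{-1}g_1\ge2\langle g_1,x\rangle=2a .
$$
Hence $F\le\mathrm{Opt}_{\rm full}$ in this case. In both cases, $F\le4\rho\,\mathrm{Opt}$.

**Bounding $\mathcal B$.** The matrix $A$ only increases, and $r(\mathcal H(\Delta))\le\operatorname{Tr}\Delta$ for $\Delta\succeq0$. So the first sum in (1) is at most $F$. Monotonicity also gives
$$
g_t^\top H_t^{-1}g_t\le\sum_{j:\,t(j)=t}\theta_j\langle g_t,u_j\rangle .
$$
By (2), the right side is the trace added by line 2 during round $t$. The second sum in (1) is therefore at most $F$ as well. Thus $\mathcal B\le2F\le8\rho\,\mathrm{Opt}$.

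**Counting steps.** Restricting the benchmark to multiples of $I$ gives $\mathrm{Opt}\le2a\sqrt{D\Gamma}$. The number of completed epochs is then at most $\log_4(F/a)\le\log_4(8\rho\sqrt{D\Gamma})$. Exactly $T$ steps finish a round, and the others were counted per epoch above. $\blacksquare$

### A.3 Proof of Theorem 3: Unstructured Competitive Ratio

We use the following bound of Tropp (2012, Theorem 4.1). If $S_j\in\mathcal S^D$ satisfy $\|\sum_jS_j^2\|\le\rho^2$ and $\varepsilon_j$ are random signs, then
$$
\mathbb P\Big(\Big\|\sum_j\varepsilon_jS_j\Big\|\ge y\Big)\le2De^{-y^2/(2\rho^2)}.
$$
Integrating the tail gives $\mathbb E\|\sum_j\varepsilon_jS_j\|^2\le2\rho^2\ln(2eD)$.

If no epoch is completed, Section A.2 gives $\mathcal B\le2F\le2\,\mathrm{Opt}_{\rm full}$. Otherwise, let $\xi=\sum_j\varepsilon_j\sqrt{\theta_j}\,u_j$, summed over the last completed epoch. Here $\mathcal H^*(uu^\top)=S(u)^2$, so (4) is the variance condition for $S(\xi)$. By (3), every $Q\succ0$ satisfies $\xi^\top Q\xi\le r(Q)\|S(\xi)\|^2$. Hence
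$$
\sum_j\theta_j\,u_j^\top Qu_j=\mathbb E\,\xi^\top Q\xi\le2\rho^2\ln(2eD)\,r(Q).
$$
Substituting into (5) gives $V\le\frac\rho2\sqrt{2\ln(2eD)}\,\mathrm{Opt}_{\rm full}$. By (7), $\mathcal B\le2F\le16V$, which proves the first claim.

For $b=1$, the ratio is at most $8\sqrt{2\ln2}\,\log_2(8D)\le10\log_2(8D)$. $\blacksquare$

### A.4 Proof of Theorem 4: Optimality

In each part we draw the gradients from a distribution with finite support. It suffices to bound $\mathbb E\,\mathcal B$ from below for deterministic schemes, and to bound the benchmark from above on every sequence in the support. Averaging over a scheme's random seed then gives a fixed bad sequence for any randomized scheme.

**Lemma 6 (Witnesses).** Let $g_t$ and $u_t$ be adapted to a filtration $(\mathcal F_t)$ on a finite probability space. Suppose that for each $s$ there is a random $z_s\in\lambda K$, possibly using extra randomness, with
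$$
\mathbb E[z_sz_s^\top\mid\mathcal F_s]=\mathbb E\Big[\sum_{t\ge s}u_tu_t^\top\,\Big|\,\mathcal F_s\Big]. \tag{8}
$$
Then every deterministic scheme satisfies $\mathbb E\,\mathcal B\ge\frac2\lambda\,\mathbb E\sum_t\langle g_t,u_t\rangle$.

*Proof.* The increment $Q_s=H_s-H_{s-1}$ is $\mathcal F_s$-measurable, and $r(Q_s)\ge\lambda^{-2}z_s^\top Q_sz_s$. By (8),
$$
\mathbb E\sum_sr(Q_s)\ge\lambda^{-2}\,\mathbb E\sum_s\sum_{t\ge s}u_t^\top Q_su_t=\lambda^{-2}\,\mathbb E\sum_tu_t^\top H_tu_t .
$$
Now apply $\lambda^{-2}u^\top Hu+g^\top H^{-1}g\ge\frac2\lambda\langle g,u\rangle$ in each round. $\blacksquare$

To bound the benchmarks, suppose $Q\succeq0$ satisfies $\langle g_t,x\rangle^2\le c_t\,x^\top Qx$ for all $x$ and $t$. Then
$$
\mathrm{Opt}_{\rm full}\le2\Big(r(Q)\sum_tc_t\Big)^{1/2}. \tag{9}
$$
If moreover $Q=\mathcal H(A)$ with $A\succeq0$ and $\operatorname{Tr}A=1$, then
$$
\mathrm{Opt}\le2\Big(\sum_tc_t\Big)^{1/2}. \tag{10}
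$$
To see this, use $\mu Q+\epsilon I$ in (9) and $\mu A+\epsilon I$ in (10). Then let $\epsilon\to0$ and optimize over $\mu$.

#### Part (a): Laplacians

**Instance.** Start with a single edge, one of whose endpoints is the root. At each level $i=1,\dots,n$, replace every edge by two parallel paths of two edges. Call each such path a level-$i$ *branch*.

A branch $\beta$ has endpoints $p,q$ and a midpoint $m$. In the final graph it has grown into a subgraph that meets the rest only at $p$ and $q$. Both are at distance $\ell_i=2^{n-i}$ from $m$. Every final edge belongs to exactly one branch of each level.

Choose a random path recursively. At level $i$, replace each of its $2^{i-1}$ current edges by one of the two branches, uniformly and independently. Reveal all choices of that level, and then present one gradient for each chosen branch:
$$
\langle g_\beta,x\rangle=x_m-\tfrac12(x_p+x_q).
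$$
Let $h$ be the distance from the root. Define $u_\beta(v)=\ell_i-|h(v)-h(m)|$ on the branch, and $u_\beta=0$ elsewhere. This function changes by one across each edge of the branch, and by zero across all other edges. Also $\langle g_\beta,u_\beta\rangle=\ell_i$, so $\sum_t\langle g_t,u_t\rangle=n2^{n-1}$.

**Witness.** Let round $s$ belong to level $i$. Let $\pi_\beta$ be the conditional probability that $\beta$ is presented in some round $t\ge s$. It is zero at levels below $i$, and at most $2^{-k}$ at level $i+k$.

With fresh random signs, $z_s=\sum_\beta\varepsilon_\beta\sqrt{\pi_\beta}\,u_\beta$ satisfies (8). It changes by at most $\sum_{k\ge0}2^{-k/2}<4$ across any edge. Lemma 6 with $\lambda=4$ gives $\mathbb E\,\mathcal B\ge n2^n/4$.

**Benchmark.** Put weight $2^{-n}$ on each of the $2^n$ edges of the final path. For a chosen level-$i$ branch, $\langle g_\beta,x\rangle$ is half of a signed sum of $2\ell_i$ edge differences along this path. By Cauchy–Schwarz we may take $c_\beta=2^{n-1}\ell_i$.

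These constants sum to $n4^{n-1}$, so (10) gives $\mathrm{Opt}\le2^n\sqrt n$. The ratio is at least $\sqrt n/4$.

#### Part (b): Triangular Matrices

**Instance.** Here $K$ is the set of upper triangular matrices with $\|X\|\le1$. For random signs $\omega_1,\dots,\omega_D$ and $t=1,\dots,D$, let
$$
g_t=\sum_{j\le t}\omega_j\,e_je_t^\top,\qquad u_t=\sum_{j\le t}\frac{\omega_j}{t-j+1}\,e_je_t^\top .
$$
Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$. In (8), matrices are regarded as vectors. We have
$$
\sum_t\langle g_t,u_t\rangle=\sum_{t=1}^D\sum_{k=1}^t\frac1k\ge\ln D!\ge\tfrac12D\ln D .
$$

**Witness.** We use two classical facts. By Hilbert's inequality, the matrix $(1/(i+k+1))_{i,k\ge0}$ has operator norm at most $\pi$. By Rudin (1959), there are fixed signs $\eta_0,\eta_1,\dots$ such that $P_m(\zeta)=\sum_{k<m}\eta_k\zeta^k$ satisfies $|P_m(\zeta)|\le5\sqrt m$ for all $m$ and all $|\zeta|=1$. Summation by parts gives
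$$
\Big|\sum_{k<D}\frac{\eta_k\zeta^k}{k+1}\Big|=\Big|\sum_{m\ge1}\frac{P_{\min(m,D)}(\zeta)}{m(m+1)}\Big|\le\sum_{m\ge1}\frac5{\sqrt m\,(m+1)}\le10. \tag{11}
$$

Fix $s$, and draw fresh random signs $\varepsilon_t$ and $\omega'_j$. Define
$$
[z_s]_{jt}=\begin{cases}\varepsilon_t\,\omega_j/(t-j+1),& j\le s\le t,\\[2pt] \varepsilon_t\,\omega'_j\,\eta_{t-j}/(t-j+1),& s<j\le t,\\[2pt] 0,&\text{otherwise.}\end{cases}
$$
Condition on $\mathcal F_s$. For each $t\ge s$, column $t$ of $z_s$ is $\varepsilon_t$ times a vector with the same law as column $t$ of $u_t$. The signs $\varepsilon_t$ make different columns uncorrelated. This proves (8).

Up to row and column signs and a reordering of rows, the first case forms a submatrix of the Hilbert matrix, since $t-j+1=(s-j)+(t-s)+1$. Up to signs, the second case forms a Toeplitz matrix. Its norm is at most the supremum of its symbol, which is bounded in (11).

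Hence $\|z_s\|\le\pi+10<14$. Lemma 6 gives $\mathbb E\,\mathcal B\ge\frac1{14}D\ln D$.

**Benchmark.** Take $A=\omega\omega^\top/D$. Since $X$ is upper triangular, $\langle g_t,X\rangle=[X^\top\omega]_t$. Therefore $\langle g_t,X\rangle^2\le D\operatorname{Tr}(X^\top AX)$, and (10) gives $\mathrm{Opt}\le2D$. The ratio is at least $\frac1{28}\ln D$.

#### Part (c): Polytopes

**Instance.** A point $x$ consists of one matrix $x_v\in\mathbb R^{n\times n}$ for each node $v\in\{\pm1\}^t$, $1\le t\le n$, of a binary tree. Let $K$ be defined by the $16^n$ constraints
$$
\Big|\sum_{t=1}^n\gamma_t\,\alpha^\top x_{\omega_{\le t}}\beta\Big|\le1,\qquad \omega,\alpha,\beta,\gamma\in\{\pm1\}^n. \tag{12}
$$
These linear forms vanish simultaneously only at $x=0$, so $K$ is a polytope. If the absolute values of the entries of $x$ sum to at most $\lambda$ along every root-to-leaf path, then $x\in\lambda K$.

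Draw a uniform path $\omega$. The rounds are the pairs $(t,c)\in\{1,\dots,n\}^2$ in lexicographic order, and $\omega_t$ is revealed in round $(t,1)$. The gradient $g_{t,c}$ has fresh random signs in column $c$ of block $\omega_{\le t}$, and zeros elsewhere. Put $u_{t,c}=g_{t,c}/n$. Then $\sum_{t,c}\langle g_{t,c},u_{t,c}\rangle=n^2$.

**Witness.** Fix a round $s=(t_0,c_0)$. For each node $v$ of depth at least $t_0$, let $\pi_v$ be the conditional probability that the path visits $v$. At depth $t_0+k$ we have $\pi_v\le2^{-k}$.

Let $E_v$ be a uniformly random matrix unit in block $v$. Replace it by zero if $v$ has depth $t_0$ and the chosen column is at most $c_0$. With fresh random signs, put
$$
z_s=\varepsilon\,u_s+\sum_v\varepsilon_v\sqrt{\pi_v}\,E_v .
$$
Both sides of (8) equal $u_su_s^\top$ plus the same diagonal matrix. That matrix has value $\pi_v/n^2$ on each entry of block $v$ that belongs to a later round.

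Along any path, the absolute values of the entries of $z_s$ sum to at most $1+\sum_{k\ge0}2^{-k/2}<5$. Lemma 6 gives $\mathbb E\,\mathcal B\ge2n^2/5$.

**Benchmark.** Take $Q=\sum_{t,c}g_{t,c}g_{t,c}^\top$, so that (9) applies with all $n^2$ constants equal to one. It remains to bound $r(Q)$.

Fix $x\in K$. For each row index $i$, let $y_i$ be the $n\times n$ matrix with entries $[y_i]_{tc}=[x_{\omega_{\le t}}]_{ic}$. Optimizing over $\alpha$ in (12) gives $\sum_i|\gamma^\top y_i\beta|\le1$ for all $\beta$ and $\gamma$.

Khintchine's inequality states that $\mathbb E|\langle\varepsilon,v\rangle|\ge\|v\|/\sqrt2$ for a vector $\varepsilon$ of random signs (Szarek, 1976). Applying it twice, with Jensen's inequality in between, gives
$$
\mathbb E_{\beta,\gamma}|\gamma^\top y_i\beta|\ge\tfrac1{\sqrt2}\,\mathbb E_\beta\|y_i\beta\|\ge\tfrac12\|y_i\|_F .
$$
Hence $\sum_i\|y_i\|_F\le2$.

The matrix $(\langle g_{t,c},x\rangle)_{t,c}$ is a sum over $i$ of copies of $y_i$ with some entries negated. Its Frobenius norm is therefore at most $2$, and so $r(Q)\le4$. By (9), $\mathrm{Opt}_{\rm full}\le4n$. The ratio is at least $n/10=\frac1{40}\log_2D$. $\blacksquare$

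### A.5 Proof of Theorem 5: Regret of Arbitrary Algorithms

We use the square-root factorization of the prefix-sum matrix (see Fichtenberger et al., 2023). Let $L$ be the upper triangular $T\times T$ Toeplitz matrix whose $k$-th diagonal is $l_k=\binom{2k}k4^{-k}$. These are the Taylor coefficients of $(1-\zeta)^{-1/2}$, so
$$
L^2e_j=\mathbf 1_{\le j}:=e_1+\dots+e_j .
$$
Induction gives $l_k^2\le1/(k+1)$. Every row and column of $L$ therefore has squared norm at most $\ell=1+\ln T$.

**The family.** Index the coordinates of $x$ by sign strings of length less than $T$. For $\omega\in\{\pm1\}^T$, put $z^\omega(x)=(\omega_t\,x_{\omega_{<t}})_{t\le T}$. Use one weight for each $\omega$:
$$
x^\top\mathcal H(A)x=\frac1{9\ell}\sum_\omega A_{\omega\omega}\,\|L^{-1}z^\omega(x)\|^2 .
$$
Every coordinate lies on some path, so (A1) holds.

**Comparators.** Let $x^{\omega'}=\sum_t\omega'_t\,e_{\omega'_{<t}}$. If $\omega=\omega'$, then $z^\omega(x^{\omega'})=\mathbf 1_{\le T}$. If the two strings first differ at position $j$, then
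$$
z^\omega(x^{\omega'})=2\cdot\mathbf 1_{\le j-1}-\mathbf 1_{\le j}.
$$
Since $\|L^{-1}\mathbf 1_{\le j}\|=\|Le_j\|\le\sqrt\ell$, in both cases $\|L^{-1}z^\omega(x^{\omega'})\|\le3\sqrt\ell$. Thus $\pm x^{\omega'}\in K$.

**Regret.** Draw $\omega$ uniformly and present $g_t=\omega_t\,e_{\omega_{<t}}$. Any algorithm has expected total loss zero, while the comparator $-x^\omega$ has total loss $-T$. The expected regret is at least $T$.

**Benchmark.** Put all the weight on $\omega$. The value $\langle g_t,x\rangle$ is the inner product of row $t$ of $L$ with $L^{-1}z^\omega(x)$. So (10) applies with $c_t=9\ell^2$, and $\mathrm{Opt}\le6\ell\sqrt T$ for every $\omega$. Some $\omega$ therefore gives the claimed ratio. $\blacksquare$
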